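# Proactive VNF Provisioning against Static Benchmarks: Ratio One with the Optimal First-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—A provider of virtual network functions (VNFs) must rent cloud VMs before traffic arrives, and pays for backup capacity when it has rented too few. The POLAR algorithm of Zhang, Wu, Li and Lau has performance ratio $3(1+O(\kappa\chi/\sqrt T))$ against the best static demand predictor. Here $T$ is the horizon, $\kappa$ is the ratio of the backup price to the per-slot price of a long-term VM, and $\chi$ is the ratio of peak to minimum demand. We determine the optimal ratio to first order, for oblivious inputs, an unknown horizon, known bounds on demand and backup prices, $\kappa>2$, and long-term VMs that are the cheapest option per slot. For one VNF type, the infimum of the achievable coefficients $\Gamma$ in $1+(\Gamma+o(1))/\sqrt T$ is an explicit function of $\kappa$ and $\chi$, of order $\sqrt{\kappa\ln\chi}$ for $\chi\ge2$. We also find the coefficient against a stronger benchmark, the best static capacity, with an upper bound that holds for any number of types. Neither coefficient depends on the duration $L$ of a long-term VM. A simpler purchase rule achieves ratio $1+26(\sqrt r+r)$ at every horizon, where $r=(\kappa+L)(1+\ln\chi)/T$.

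## I. INTRODUCTION

In Network Function Virtualization (NFV), firewalls, proxies and similar functions run on virtual machines (VMs), often rented from a public cloud. Launching a VM takes time, so capacity must be bought before the traffic is known. The cheapest capacity also carries the longest commitment. A provider that observes demand every few minutes may have to buy VMs that last a year.

Zhang, Wu, Li and Lau [1] formulated this problem and proposed POLAR, which feeds a gradient-descent demand predictor into a 3-competitive purchase rule. Their main result [1, Theorem 3] compares POLAR with the best static predictor followed by offline optimal purchases. In our notation it bounds the ratio of expected costs by
$$3\left(1+O\big(\kappa\chi/\sqrt T\big)\right).$$

The limit 3 can be lowered by a standard device: run a no-regret algorithm on the true cost, once every $L$ slots [6]. The resulting error term grows with $L$ and is still linear in $\kappa$ and $\chi$. We ask which of these dependences are necessary, and answer under assumptions (A1)–(A3) of Sec. III.

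*A bound at every horizon.* Our algorithm, STAR (STAggered Reservation), achieves ratio $1+26(\sqrt r+r)$ with $r=(\kappa+L)(1+\ln\chi)/T$ (Theorem 1). The benchmark is the best static capacity, which never costs more than the benchmark of [1].

*The exact first-order term.* With a second purchase module, STAR achieves ratio $1+(\Gamma+O(\varepsilon))/\sqrt T+O(\log T/T)$ for any fixed small $\varepsilon>0$ (Theorem 2). No algorithm that is ignorant of the horizon has a coefficient below $\Gamma$ (Theorem 3). We compute $\Gamma$ for the best static capacity and, when each VM type hosts one VNF type, for the benchmark of [1] itself.

*Commitment is free to first order.* For fixed per-slot prices, $\Gamma$ does not depend on the VM durations. This is the main technical contribution. STAR buys at most a $1/L$ fraction of each capacity unit in each slot, and bases the purchase on a filtered statistic of past demand. The filter almost cancels the lag caused by earlier purchases, and an energy inequality shows that the remaining error costs arbitrarily little (Lemma 3).

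Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents STAR and its finite-horizon guarantee. Sec. V develops the filtered module and the matching lower bound. Sec. VI compares the bounds, and Sec. VII concludes. Proofs are in the appendices.

## II. RELATED WORK

One line of work buys capacity after the current demand is known. Wang et al. [2] give optimal competitive ratios for combining reserved and on-demand instances. Meyerson [3] introduces the parking permit problem with many durations, and Coester and Turoczy [4] determine its deterministic ratio exactly and its randomized ratio up to an additive constant. The purchase module of POLAR [1, Theorem 2] belongs to this line. These results compare with a dynamic optimum, and we do not improve them. Our subject is the complete proactive problem.

A second line treats reservation as online learning. Liakopoulos et al. [5] obtain no-regret reservations with violation guarantees. Lasting effects of decisions can be handled by batching [6], or by learning with memory and switching costs [7], [8], [9]. Qiao and Wu [10] let the environment prescribe the update times. The leading regret terms in [6]–[9] grow with the memory length or the switching cost. Our setting has additional structure, since the provider chooses when each commitment begins and can stagger them.

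We borrow several ideas from prediction with two experts. Nearly zero regret to one designated expert is studied by Even-Dar et al. [11], by Kapralov and Panigrahy [12], and, with switching costs, by Daniely and Mansour [13]. Our first module applies this idea to leases. Andoni and Panigrahy [14] derive optimal regret trade-offs from a differential equation in a time-discounted model. Harvey et al. [15] find the optimal anytime regret for two experts. The potential in Sec. V-B is an asymmetric version of theirs, and our lower bound uses square-root boundaries as theirs does. We do not claim this potential as a contribution. The new step is to realize it with long-term VMs at no first-order loss.

Demand layers are used in [1], [2]. Averaging staggered plans appears in [16], where look-ahead is available. Our rounding is systematic sampling [17].

## III. PROBLEM MODEL

### A. VM Instances and Demands

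We use the cost model of [1]. There are $M$ VM types. A long-term VM of type $m$ lasts $L\ge2$ slots and costs $\beta_m+d_m$, including deployment. A short-term VM costs $\alpha_m$ per billing cycle of $\tau^s$ slots, plus $d_m$ unless it is a renewal. A backup VM costs $s_m(t)$ in slot $t$. Write $c_m=(\beta_m+d_m)/L$.

The traffic in slot $t$ determines how many instances of each VNF type are needed. Each VNF type has one hosting VM type. Let $v_m(t)$ be the resulting integer demand for type-$m$ VMs. Throughout we assume:

- **(A1)** Long-term VMs are cheapest per slot: $0<c_m\le\alpha_m/\tau^s$.
- **(A2)** $c_m\le s_m(t)\le\kappa c_m$, for a given $\kappa>2$.
- **(A3)** $\underline v_m\le v_m(t)\le\bar v_m$, for positive integers with $\bar v_m\le\chi\underline v_m$, where $\chi>1$.

In [1], one backup slot costs more than a whole cloud VM. This is the regime $\kappa\ge L$, and the default simulations there have $\kappa=2L$. The parameter $\chi$ of [1] bounds ratios of traffic rates. Rounding it up to an integer bounds the ratios of VM demands.

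### B. Online Decisions and Benchmarks

Cloud VMs for slot $t$ are bought before $v_m(t)$ and $s_m(t)$ are revealed. Backup VMs then cover any shortfall. The algorithm may randomize and does not know $T$. The input is independent of its random choices. Every purchase is charged in full, even if it outlasts slot $T$.

For an integer $q\ge0$, let
$$\Phi_m(q)=c_mqT+\sum_{t\le T}s_m(t)\,(v_m(t)-q)^+ .$$
The cost of the **best static capacity** is $\mathrm{OPT}^*=\sum_m\min_q\Phi_m(q)$.

The **best static predictor** of [1] minimizes the total absolute prediction error for each VNF type. It is therefore a median of that type's demand, and we break ties by taking an integer median. Let $q_m^\circ$ be the sum of the medians of the VNF types hosted on type $m$. The benchmark buys a cheapest schedule providing $q_m^\circ$ VMs, and serves demand above $q_m^\circ$ with backups, as in [1, Appendix H]. By (A1), its cost $\mathrm{OPT}^\circ$ satisfies
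$$\sum_m\Phi_m(q_m^\circ)\le \mathrm{OPT}^\circ\le\sum_m\big(\Phi_m(q_m^\circ)+c_mLq_m^\circ\big). \tag{1}$$

Let $\mathrm{Ratio}_T^*$ and $\mathrm{Ratio}_T^\circ$ be the suprema, over inputs of length $T$, of the algorithm's expected cost divided by $\mathrm{OPT}^*$ and $\mathrm{OPT}^\circ$. The second is the performance ratio of [1]. By (1),
$$\mathrm{Ratio}_T^\circ\le \mathrm{Ratio}_T^* .$$

## IV. PROACTIVE ONLINE ALGORITHM FOR VNF PROVISIONING

### A. Preliminaries

STAR treats VM types separately. Fix a type, drop the index $m$, and scale prices so that $c=1$.

For $j=1,\dots,\bar v$, *layer* $j$ has backup cost $g_t=s(t)\mathbf 1\{v(t)\ge j\}$. Thus $g_t\in\{0\}\cup[1,\kappa]$. Call slot $t$ *idle* if $g_t=0$ and *busy* otherwise. Let $I_t$ count the idle slots up to $t$, and put
$$h_t=g_t-1,\qquad G_t=\sum_{i\le t}g_i,\qquad D_t=G_t-t .$$
Using a superscript for the layer, we have $\Phi(q)=qT+\sum_{j>q}G^j_T$.

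A *module* for one layer chooses fractional long-term purchases $y_t\ge0$ from $g_1,\dots,g_{t-1}$, with $y_t=0$ for $t\le0$. Its capacity and cost are
$$z_t=\sum_{k=0}^{L-1}y_{t-k},\qquad A_T=L\sum_{t\le T}y_t+\sum_{t\le T}g_t(1-z_t)^+ .$$
Let $W_T=\sum_{t\le T}z_th_t$. If $z_t\le1$ always, then at most $L$ VM-slots are paid for beyond $T$, and so
$$A_T\le L+\sum_{t\le T}\big(z_t+g_t(1-z_t)\big)=L+G_T-W_T . \tag{2}$$

### B. Proactive Online Algorithm

> **Algorithm 1: STAR (one VM type)**
>
> Draw $U$ uniformly from $[0,1)$ and set $Y_0=0$. For each slot $t$:
> 1. Obtain $y_t^j$ from the module of each layer, and set $Y_t=Y_{t-1}+\sum_jy^j_t$.
> 2. Buy $\lfloor Y_t+U\rfloor-\lfloor Y_{t-1}+U\rfloor$ long-term VMs.
> 3. Observe $v(t)$ and $s(t)$, cover the shortfall with backups, and update the modules.

**Lemma 1.** *The expected cost of STAR is at most $\sum_jA_T^j$.*

The proof is in Appendix A.

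### C. Regret Analysis at Every Horizon

Our first module is biased toward not buying. A layer that the benchmark leaves uncovered may contribute almost nothing to the benchmark's cost, so little can be wasted on it.

> **Algorithm 2: Module EXP, with parameter $\Lambda\ge1$**
>
> Let $\nu=\kappa+L$. Use epochs of lengths $\ell=2^i\lceil\Lambda\nu\rceil$ for $i=0,1,\dots$. In each epoch, restart $t$ and $G_t$, disregard earlier purchases, and set $\eta=\sqrt{\Lambda/(\nu\ell)}$. Then use
> $$S_t=\eta e^{-\eta\nu}G_t-\eta t-\Lambda,\qquad p_t=\min\{1,e^{S_{t-1}}\},\qquad y_t=\Big(p_t-\sum_{k=1}^{L-1}y_{t-k}\Big)^+ .$$

**Lemma 2.** *Let $r=\Lambda(\kappa+L)/T$. For every $T\ge1$, module EXP satisfies*
$$A_T\le T+22\,T(\sqrt r+r)\qquad\text{and}\qquad A_T\le G_T+4e^{1-\Lambda}\,T(\sqrt r+r).$$

**Theorem 1.** *Under (A1)–(A3), STAR with EXP in every layer satisfies, for every $T\ge1$,*
$$\mathrm{Ratio}^\circ_T\le\mathrm{Ratio}^*_T\le1+\big(22+4\chi e^{1-\Lambda}\big)(\sqrt r+r).$$
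*For $\Lambda=1+\ln\chi$ the bound is $1+26(\sqrt r+r)$.*

Both proofs are in Appendix B. With $\Lambda=1$, the algorithm needs neither $\chi$ nor the lower bounds $\underline v_m$.

## V. ONLINE ALGORITHM FOR STAGGERED VM PURCHASE

The bound for EXP contains $L$ because its capacity cannot fall until earlier purchases expire. We now remove this loss. Fix $\varepsilon\in(0,1/2]$.

### A. Compensating for Long-term Commitments

Without commitments, we would hold capacity $f(D_{t-1})$ for a slowly varying function $f$. Suppose instead that we buy $f(Z_t)/L$ in slot $t$. The capacity is then close to $f$ evaluated at the average of the last $L$ values of $Z$. Forcing this average to equal $D_{t-1}$ is unstable, because demand of period $L$ can drive $Z_t-D_{t-1}$ to infinity. We therefore discount the oldest purchase slightly.

Set $Z_t=0$ for $t\le1$, set $h_t=0$ for $t\le0$, and define
$$Z_{t+1}=(1-\varepsilon)Z_{t+1-L}+\varepsilon Z_{t+2-L}+(L-\varepsilon)h_t . \tag{3}$$
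The value $Z_t$ is known before slot $t$. Its tracking error is
$$\delta_t=\frac1L\sum_{k=0}^{L-1}Z_{t-k}-D_{t-1}.$$

**Lemma 3.** *Let $K=\kappa L^3/\varepsilon$. For every input and every $t\ge1$:*

1. *$|Z_{t-k}-D_{t-1}|\le K$ for $0\le k<L$.*
2. *$\delta_th_t\ge Q_{t+1}-Q_t-\varepsilon h_t^2$, for a sequence $Q_t\in[0,K^2]$.*

The proof is in Appendix C. The error $\delta_t$ need not be small. Part 2 says that no input can keep it negatively correlated with $h_t$, beyond an $\varepsilon$ fraction of $\sum h_t^2$.

### B. Online Algorithm for Reserving Long-term VMs

Let $\sigma=\sqrt{\kappa-1}$ and $\rho=1/(\chi-1)$. A parameter $\vartheta$ selects the benchmark:
$$\vartheta=\kappa-1\ \text{ for }\mathrm{OPT}^*,\qquad\vartheta=\kappa/2\ \text{ for }\mathrm{OPT}^\circ .$$
Define
$$u=\sigma\max_{0<\lambda\le1}\frac{\sqrt\lambda}{\rho+\lambda},\qquad w=\frac{\sqrt\vartheta}{1+\rho}. \tag{4}$$
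The maximum equals $1-1/\chi$ for $\chi\le2$, and $\sqrt{\chi-1}/2$ for $\chi\ge2$. Since $1\le\vartheta\le\sigma^2$, we have $u\ge w$.

For $x>0$ let
$$H(x)=\int_0^xe^{y^2/2}dy-\frac{e^{x^2/2}}x .$$
Since $H'(x)=e^{x^2/2}/x^2$, the function $H$ increases from $-\infty$ to $\infty$. Hence there is a unique pair $0<x_0\le x_1$ with
$$H(x_0)+H(x_1)=0,\qquad x_1^2-x_0^2=2\ln(u/w). \tag{5}$$
Put $J=\int_{-x_0}^{x_1}e^{y^2/2}dy$, $a=e^{x_0^2/2}/J$ and $b=e^{x_1^2/2}/J$. The two equations in (5) say that $a/x_0+b/x_1=1$ and $ua=wb$. Our constant is
$$\Gamma=ua=wb=\Big(\frac1{ux_0}+\frac1{wx_1}\Big)^{-1}. \tag{6}$$
Write $\Gamma^*$ and $\Gamma^\circ$ for its values under the two choices of $\vartheta$. Both depend only on $\kappa$ and $\chi$.

Let $F_0$ be the continuously differentiable function that equals $-a$ on $(-\infty,-x_0]$, has $F_0''(x)=e^{x^2/2}/J$ on $(-x_0,x_1)$, and is affine on $[x_1,\infty)$. Smooth it by setting $F(x)=\mathbb E F_0(x-\xi)$, where $\xi$ has a fixed smooth density supported in $[0,\varepsilon]$.

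> **Algorithm 3: Module FILTER**
>
> In slot $t$, set $\zeta_t=(1+2\varepsilon)\kappa I_{t-1}+\varepsilon t$ and buy
> $$y_t=\frac1L\,F'\big(Z_t/\sqrt{\zeta_t}\big).$$
> After observing $g_t$, compute $Z_{t+1}$ from (3).

Since $0\le F'\le1$, purchases are nonnegative and $z_t\le1$. From here on, the constants in $O(\cdot)$ in statements about FILTER may depend on $L,\kappa,\chi,\varepsilon$, but not on the horizon or the input.

**Lemma 4.** *For $T\ge2$, module FILTER satisfies*
$$A_T\le G_T+a\sigma\sqrt{(1+3\varepsilon)\min\{T,G_T\}}+O(\log T). \tag{7}$$
*If $\kappa I_T\le\vartheta T$, it also satisfies*
$$A_T\le T+(b+\varepsilon)\sqrt{(1+3\varepsilon)\vartheta T}+O(\log T). \tag{8}$$

The proof is in Appendix D.

### C. Performance Analysis of the Complete Algorithm

Cover each of the lowest $\underline v$ layers by buying one VM every $L$ slots, starting in slot 1. Run FILTER in the other layers.

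**Theorem 2.** *Under (A1)–(A3), for every $\varepsilon\in(0,1/2]$ and $T\ge2$, this version of STAR with $\vartheta=\kappa-1$ satisfies*
$$\mathrm{Ratio}^\circ_T\le\mathrm{Ratio}_T^*\le1+\frac{\sqrt{1+3\varepsilon}\,(\Gamma^*+\varepsilon w)}{\sqrt T}+O\Big(\frac{\log T}T\Big).$$
*If each VM type hosts one VNF type, then with $\vartheta=\kappa/2$ it satisfies*
$$\mathrm{Ratio}_T^\circ\le1+\frac{\sqrt{1+3\varepsilon}\,(\Gamma^\circ+\varepsilon w)}{\sqrt T}+O\Big(\frac{\log T}T\Big).$$

The proof, in Appendix E, shares the benchmark's cost for the lowest layers among the other layers. The next theorem shows that both constants are optimal, even for algorithms that also use short-term VMs.

**Theorem 3.** *Consider one VM type hosting one VNF type, with any durations and prices satisfying (A1). Let the backup price be constantly $\kappa c$ with $\kappa>2$, and let demand take values in $\{\underline v,\bar v\}$, where $\chi=\bar v/\underline v>1$. Every randomized online algorithm that does not know $T$ satisfies*
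$$\limsup_{T\to\infty}\sqrt T\,(\mathrm{Ratio}^*_T-1)\ge\Gamma^*,\qquad \limsup_{T\to\infty}\sqrt T\,(\mathrm{Ratio}^\circ_T-1)\ge\Gamma^\circ .$$

The proof is in Appendix F. For one VNF type, Theorems 2 and 3 together give, for either benchmark,
$$\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\sqrt T\,(\mathrm{Ratio}_T-1)=\Gamma .$$

**Lemma 5.** *Always $\Gamma^*\le\sqrt{(\kappa-1)(2+\ln\chi)}$. For $\chi\ge2$, both $\Gamma^*$ and $\Gamma^\circ$ are $\Theta(\sqrt{\kappa\ln\chi})$, with absolute constants. For $\chi\le2$,*
$$\Gamma^*=\frac\gamma2\Big(1-\frac1\chi\Big)\sqrt{\kappa-1},$$
*where $\gamma\approx1.3069$ is the root of $H$, the constant appearing in [15].*

The proof is in Appendix G.

## VI. PERFORMANCE COMPARISON

The comparison below is analytical; we report no simulations. The table assumes $\chi\ge2$.

| Result | Limit of the bound | Coefficient of $1/\sqrt T$ |
|---|---|---|
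| POLAR [1] | 3 | $O(\kappa\chi)$ |
| Gradient descent on batches of $L$ slots | 1 | $O(\kappa\chi\sqrt L)$ |
| Theorem 1 | 1 | $26\sqrt{(\kappa+L)(1+\ln\chi)}$ |
| Theorem 2 | 1 | arbitrarily close to $\Gamma=\Theta(\sqrt{\kappa\ln\chi})$ |
| Theorem 3 (lower bound) | 1 | $\Gamma$ |

When $\kappa\ge L$, the coefficient in Theorem 1 is already optimal up to an absolute factor. The remainder in Theorem 2 grows with $L$ and $1/\varepsilon$, so that theorem describes very long horizons. Theorem 1 is the explicit guarantee at a given finite horizon.

## VII. CONCLUSION

Under (A1)–(A3), the performance ratio of proactive VNF provisioning against static benchmarks tends to one, and its optimal first-order coefficient is given by (6). The dependence on the backup price falls from $\kappa$ to $\sqrt\kappa$, and the dependence on demand fluctuation from $\chi$ to $\sqrt{\ln\chi}$. With staggered and filtered purchases, the duration of long-term VMs affects only the remainder. The optimal size of that remainder is left open.

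## APPENDIX A: PROOF OF LEMMA 1

Since $\mathbb E\lfloor Y+U\rfloor=Y$, the expected purchase cost is $LY_T$.

The number of valid VMs in slot $t$ is $\lfloor Y_t+U\rfloor-\lfloor Y_{t-L}+U\rfloor$, where $Y_i=0$ for $i\le0$. It has mean $\sum_jz_t^j$ and equals the floor or the ceiling of that mean. The function $(v(t)-\cdot)^+$ is affine between consecutive integers. So the expected shortfall is
$$\Big(v(t)-\sum_jz_t^j\Big)^+\le\sum_{j\le v(t)}(1-z^j_t)^+ .$$
Multiply by $s(t)$ and sum over $t$. ∎

## APPENDIX B: PROOFS OF LEMMA 2 AND THEOREM 1

Purchases left over from earlier epochs only reduce backup costs, so we analyze each epoch alone. Since $\ell\ge\Lambda\nu$, we have $\eta\nu\le1$. Put
$$R=\sqrt{\Lambda\nu\ell}=\eta\nu\ell=\Lambda/\eta .$$
Then $R\ge\nu$ and $R\ge1/\eta$.

*Capacity.* Clearly $z_t\ge p_t>0$. Let $k\le t$ be the last slot with $y_k>0$. Then $k>t-L$ and $z_t\le z_k=p_k$. As $S$ falls by at most $\eta$ per slot,
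$$p_t\le z_t\le\min\{1,e^{\eta(L-1)}p_t\}. \tag{9}$$

*Potential.* Let $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1+x$ for $x\ge0$, so that $p_t=\psi'(S_{t-1})$. The function $\ln\psi'$ is 1-Lipschitz. Hence $\psi(x+y)-\psi(x)\le\psi'(x)(e^y-1)$ for all real $y$. For $y=S_t-S_{t-1}$,
$$e^y-1=e^{-\eta}\big(e^{\eta e^{-\eta\nu}g_t}-1\big)-(1-e^{-\eta})\le\eta e^{-\eta L}g_t-\eta e^{-\eta},$$
where we used $e^x-1\le xe^x$ and $g_t\le\kappa$. With (9), this gives
$$\psi(S_t)-\psi(S_{t-1})\le\eta e^{-\eta L}z_th_t .$$
Sum over $t$, and use $\psi>0$, $\psi(S_0)=e^{-\Lambda}$ and $\eta L\le1$:
$$W_t\ge-e^{1-\Lambda}/\eta\ge-e^{1-\Lambda}R. \tag{10}$$
This holds however long the rule is run with the same $\eta$.

Let $A$ be the cost of the first $t\le\ell$ slots of the epoch.

*Comparison with $G_t$.* Continue the same rule for $L$ imaginary idle slots. All real purchases expire by then, so
$$A\le G_t-W_{t+L}\le G_t+e^{1-\Lambda}R .$$

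*Comparison with $t$.* Let $k$ be the last index in $\{0,\dots,t-1\}$ with $S_k<0$. Then
$$G_k\le e^{\eta\nu}(k+\Lambda/\eta)\le k+(e-1)R+eR .$$
In the sum in (2), the first $k$ slots contribute at most $G_k+R$, by (10). Slot $k+1$ contributes at most $\kappa$. Each later slot has capacity 1 and contributes 1. Since $\kappa+L\le R$, we obtain $A\le t+(2e+1)R$.

*Summing epochs.* The last epoch begun by slot $T$ has length at most $T+\Lambda\nu$. The values of $R$ therefore sum to at most
$$(2+\sqrt2)\sqrt{\Lambda\nu(T+\Lambda\nu)}\le(2+\sqrt2)\,T(\sqrt r+r).$$
Lemma 2 follows because $(2e+1)(2+\sqrt2)<22$.

*Theorem 1.* Let $q$ be the largest layer with $G^q_T\ge T$. Since $G^j_T$ is nonincreasing in $j$, this $q$ minimizes $\Phi$. By (A2), $q\ge\underline v$. Apply the first bound of Lemma 2 to layers $j\le q$ and the second to the rest. By Lemma 1, the expected cost is at most
$$\Phi(q)+(22q+4e^{1-\Lambda}\bar v)\,T(\sqrt r+r).$$
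Now use $\bar v\le\chi q$ and $qT\le\Phi(q)$, and sum over VM types. ∎

## APPENDIX C: PROOF OF LEMMA 3

Let $\omega_k=1$ for $0\le k\le L-2$, and $\omega_{L-1}=1-\varepsilon$. For any sequence $f$,
$$\sum_k\omega_kf_{t+1-k}-\sum_k\omega_kf_{t-k}=f_{t+1}-\varepsilon f_{t+2-L}-(1-\varepsilon)f_{t+1-L}. \tag{11}$$
Taking $f=Z$ and using (3), induction gives
$$\sum_k\omega_kZ_{t-k}=(L-\varepsilon)D_{t-1}. \tag{12}$$
So $D_{t-1}$ is a weighted average of $Z_t,\dots,Z_{t+1-L}$, and
$$\delta_t=\frac\varepsilon L\,(Z_{t+1-L}-D_{t-1}). \tag{13}$$

*Part 1.* Fix $T$. For $0\le j\le L$, let $\Delta_j=\max_{t\le T}|Z_t-Z_{t-j}|$. Recursion (3) holds for all integers $t$, and every $h_t$ lies in $[-1,\kappa-1]$. For $1\le j<L$ and $i=t-L$, it gives
$$\begin{aligned}Z_t-Z_{t-j}={}&(1-2\varepsilon)(Z_i-Z_{i-j})+\varepsilon(Z_{i+1}-Z_{i-j})+\varepsilon(Z_i-Z_{i-j+1})\\&+(L-\varepsilon)(h_{t-1}-h_{t-j-1}).\end{aligned}$$
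Hence $2\Delta_j\le\Delta_{j+1}+\Delta_{j-1}+\kappa L/\varepsilon$. In other words, $\Delta_j-\frac{\kappa L}{2\varepsilon}j(L-j)$ is convex in $j$. Since $\Delta_0=0$,
$$\max_j\Delta_j\le\Delta_L+\frac{\kappa L^3}{8\varepsilon}.$$
Recursion (3) also gives $\Delta_L\le\varepsilon\Delta_1+\kappa L$. As $\varepsilon\le1/2$ and $L\ge2$,
$$\max_j\Delta_j\le2\kappa L+\frac{\kappa L^3}{4\varepsilon}\le K .$$
Part 1 now follows from (12).

*Part 2.* Let $E_t=\frac12\sum_k\omega_kZ_{t-k}^2$. By (3) and convexity of the square,
$$Z_{t+1}^2\le(1-\varepsilon)\Big(Z_{t+1-L}+\frac{L-\varepsilon}{1-\varepsilon}h_t\Big)^2+\varepsilon Z^2_{t+2-L}.$$
Apply (11) to $f=Z^2$ to get
$$\frac{E_{t+1}-E_t}{L-\varepsilon}\le h_tZ_{t+1-L}+\frac{L-\varepsilon}{2(1-\varepsilon)}h_t^2\le h_tZ_{t+1-L}+Lh_t^2 .$$
Define
$$Q_t=\frac\varepsilon L\Big(\frac{E_t}{L-\varepsilon}-\frac{D_{t-1}^2}2\Big)=\frac{\varepsilon}{2L(L-\varepsilon)}\sum_k\omega_k(Z_{t-k}-D_{t-1})^2,$$
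where the equality uses (12). Part 1 gives $0\le Q_t\le K^2$. Finally, $D_t^2-D_{t-1}^2\ge2h_tD_{t-1}$, so by (13)
$$Q_{t+1}-Q_t\le\frac\varepsilon Lh_t(Z_{t+1-L}-D_{t-1})+\varepsilon h_t^2=\delta_th_t+\varepsilon h_t^2 .\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 4

*Step 1: the potential.* Write $\mathcal Lf=f-xf'+f''$. On $(-x_0,x_1)$ we have $(\mathcal LF_0)'=F_0'''-xF_0''=0$, and $\mathcal LF_0$ tends to $-a+a=0$ at the left endpoint. So $\mathcal LF_0=0$ on this interval.

Since $F_0'(x_1)=1$, it follows that $F_0(x)=x-b$ for $x\ge x_1$. Outside the interval, $\mathcal LF_0$ equals $-a$ or $-b$. By convexity, $F_0(x)\ge\max\{-a,x-b\}$. Therefore
$$\mathcal LF(x)=\mathbb E\big[(\mathcal LF_0)(x-\xi)-\xi F_0'(x-\xi)\big]\le0,\qquad F(x)\ge\max\{-a,\,x-b-\varepsilon\}.$$

Let $V(\zeta,D)=\sqrt\zeta\,F(D/\sqrt\zeta)$. With subscripts denoting partial derivatives, these inequalities become
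$$V_\zeta\le-\tfrac12V_{DD}\le0,\qquad V\ge\max\{-a\sqrt\zeta,\ D-(b+\varepsilon)\sqrt\zeta\}. \tag{14}$$
The function $F''$ is smooth with compact support, and $F-xF'$ is bounded. Thus, uniformly in $D$:

- $V_{DD}$ is $O(\zeta^{-1/2})$;
- $V_{DDD}$ and $V_{\zeta D}$ are $O(\zeta^{-1})$;
- $V_{\zeta\zeta}$ and $V_{\zeta DD}$ are $O(\zeta^{-3/2})$.

Also $\zeta_t\ge\varepsilon t$, and both $\zeta_t$ and $D_t$ have bounded increments.

*Step 2: one slot.* Let $\varphi_t$, $p_t$ and $\mu_t$ be the values of $V$, $V_D$ and $V_{DD}$ at $(\zeta_t,D_{t-1})$. Note that $\mu_t\ge0$. For $t\ge2L$, Taylor's theorem and Lemma 3(1) give
$$z_t=\frac1L\sum_{k=0}^{L-1}V_D(\zeta_{t-k},Z_{t-k})=p_t+\mu_t\delta_t+O(1/t). \tag{15}$$
The final estimate also holds for $t<2L$ after enlarging the constant.

Let $\iota_t=\mathbf 1\{g_t=0\}$. Since $\zeta_{t+1}-\zeta_t\ge(1+2\varepsilon)\kappa\iota_t$, Taylor's theorem and (14) give
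$$\varphi_{t+1}-\varphi_t\le p_th_t+\tfrac12\mu_th_t^2-(\tfrac12+\varepsilon)\kappa\iota_t\mu_t+O(1/t). \tag{16}$$
Moreover,
$$h_t^2\le\kappa\iota_t+(\kappa-1)h_t. \tag{17}$$
This is an equality in idle slots. In busy slots it follows from $0\le h_t\le\kappa-1$.

Combining (15)–(17) with Lemma 3(2),
$$z_th_t\ge\varphi_{t+1}-\varphi_t-(\tfrac12+\varepsilon)(\kappa-1)\mu_th_t+\mu_t(Q_{t+1}-Q_t)-O(1/t).$$

*Step 3: summation.* We have $\mu_th_t=p_{t+1}-p_t+O(1/t)$ and $p_t\in[0,1]$. We also have $\mu_{t+1}-\mu_t=O(1/t)$, with $\mu_t$ and $Q_t$ bounded. By telescoping and summation by parts, the partial sums of $\mu_th_t$ and of $\mu_t(Q_{t+1}-Q_t)$ up to $T$ are $O(\log T)$. Hence
$$W_t\ge V(\zeta_{t+1},D_t)-O(\log T)\qquad\text{for all }t\le T. \tag{18}$$

*Step 4: proof of (8).* If $\kappa I_T\le\vartheta T$, then $\zeta_{T+1}\le(1+3\varepsilon)\vartheta T+1$, because $\vartheta\ge1$. Now (2), (14) and (18) give (8).

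*Step 5: proof of (7).* If nothing is bought, then $A_T=G_T$. Otherwise let $t\le T$ be the last slot with $z_t>0$, so that $W_T=W_t$. Some $k\in(t-L,t]$ has $y_k>0$, which forces $Z_k>-x_0\sqrt{\zeta_k}$. By Lemma 3(1), $D_t\ge-O(\sqrt t)$. This has two consequences.

First, $G_T\ge G_t\ge t-O(\sqrt t)$, so $\sqrt t\le\sqrt{\min\{T,G_T\}}+O(1)$.

Second, every input satisfies $G_t\le\kappa(t-I_t)$, that is,
$$\kappa I_t\le\sigma^2t-D_t . \tag{19}$$
Since $\sigma\ge1$, this gives $\zeta_{t+1}\le(1+3\varepsilon)\sigma^2t+O(\sqrt t)$.

By (14) and (18),
$$W_T\ge-a\sigma\sqrt{(1+3\varepsilon)\min\{T,G_T\}}-O(\log T),$$
and (2) gives (7). ∎

## APPENDIX E: PROOF OF THEOREM 2

Fix a VM type. We first choose $q\in[\underline v,\bar v]$ so that every layer $j\le q$ satisfies $\kappa I_T\le\vartheta T$.

- For $\mathrm{OPT}^*$, take the minimizer $q$ from Appendix B. Layers $j\le q$ have $D_T\ge0$, so (19) applies.
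- For $\mathrm{OPT}^\circ$, take $q=q^\circ$. With one hosted VNF type, this is a median of $v(1),\dots,v(T)$. So layers $j\le q$ have $I_T\le T/2$.

Put $\theta=\sqrt{1+3\varepsilon}\,(\Gamma+\varepsilon w)$. For a layer with $\underline v<j\le q$, equations (4), (6) and (8) give
$$A^j_T\le T+\frac\theta{\sqrt T}(\rho T+T)+O(\log T).$$
For a layer $j>q$, let $\lambda=\min\{1,G^j_T/T\}$. By (4), $\sigma\sqrt\lambda\le u(\rho+\lambda)$. So (6) and (7) give
$$A^j_T\le G^j_T+\frac\theta{\sqrt T}(\rho T+G^j_T)+O(\log T).$$
Each of the lowest $\underline v$ layers costs at most $T+L$.

By (A3), $\rho(\bar v-\underline v)\le\underline v$. Summing over layers therefore yields
$$\sum_jA^j_T\le\Big(1+\frac\theta{\sqrt T}\Big)\Phi(q)+O(\bar v\log T).$$
Since $\Phi(q)\ge\underline vT$, the last term is $\Phi(q)\cdot O(\log T/T)$. Apply Lemma 1, sum over VM types, and use (1). ∎

## APPENDIX F: PROOF OF THEOREM 3

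Fix either benchmark, with its values of $\vartheta$ and $\Gamma$. Suppose that for some $0<\theta<\Gamma$, an algorithm has $\mathrm{Ratio}_T\le1+\theta/\sqrt T$ for all large $T$. Constants below may depend on the model parameters and on $\theta$.

*Step 1: reduction to one layer.* Scale so that $c=1$. Let $g_t=\kappa$ if $v(t)=\bar v$, and $g_t=0$ otherwise. Let $C_t$ be the number of valid cloud VMs in slot $t$. By (A1), the cost is at least
$$\sum_t\big(C_t+\kappa(v(t)-C_t)^+\big).$$
Clipping $C_t$ to $[\underline v,\bar v]$ does not increase this sum. Write the expected clipped value as $\underline v+(\bar v-\underline v)z_t$. Then $z_t\in[0,1]$ is a deterministic function of $g_1,\dots,g_{t-1}$, and the expected cost is at least
$$\underline vT+(\bar v-\underline v)(G_T-W_T).$$
We have $\rho=\underline v/(\bar v-\underline v)$. Comparing with $\Phi(\underline v)$ and $\Phi(\bar v)$ gives, for large $T$,
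$$-W_T\le\theta\,(\rho T+G_T)/\sqrt T+O(1), \tag{20}$$
$$D_T-W_T\le\theta(1+\rho)\sqrt T+O(1). \tag{21}$$
For $\mathrm{OPT}^*$, both hold on every input. For $\mathrm{OPT}^\circ$, by (1), inequality (20) holds when $I_T>T/2$, and (21) holds when $I_T<T/2$.

*Step 2: constraints on every long history.* Appending idle slots leaves $G$ unchanged and cannot decrease $-W$. Appending busy slots cannot decrease $D-W$.

Append $t+1$ idle slots to any history of large length $t$. Then (20) gives
$$W_t\ge-C\sqrt t \tag{22}$$
for a constant $C>0$.

Now let $X_t=D_t/(\sigma\sqrt t)$, and suppose $|X_t|\le x_1+1$. Then $G_t=t+O(\sqrt t)$ and $I_t=\sigma^2t/\kappa+O(\sqrt t)$. As $\kappa>2$, we have $I_t>t/2$ for large $t$.

Let $\lambda$ attain the maximum in (4), and append idle slots until $T=\lceil t/\lambda\rceil$. Then (20) gives
$$-W_t\le(\theta/u)\,\sigma\sqrt t+O(1).$$

To use (21), take $T=t$ for $\mathrm{OPT}^*$. For $\mathrm{OPT}^\circ$, append busy slots until $T=2I_t+1$. In both cases $T=\sigma^2t/\vartheta+O(\sqrt t)$, so
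$$D_t-W_t\le(\theta/w)\,\sigma\sqrt t+O(1).$$

Put $\Pi(x)=\max\{-\theta/u,\ x-\theta/w\}$. We have shown that every long history with $|X_t|\le x_1+1$ satisfies
$$W_t\ge\sigma\sqrt t\,\Pi(X_t)-O(1). \tag{23}$$
We now construct a history that violates (23).

*Step 3: a barrier.* Let $\hat F$ agree with $F_0$ on $[-x_0,x_1]$ and satisfy $\hat F''=e^{x^2/2}/J$ on all of $\mathbb R$. By Step 1 of Appendix D, $\mathcal L\hat F=0$, $\hat F(-x_0)=-a$ and $\hat F(x_1)=x_1-b$. Define
$$P(x)=e^{x^2/2}-x\int_0^xe^{y^2/2}dy+xH(x_1).$$
Direct differentiation gives $\mathcal LP=0$ and $P''=-e^{x^2/2}$. By (5), $P(-x_0)=P(x_1)=0$. Hence $P>0$ on $(-x_0,x_1)$.

Since $\theta/u<a$ and $\theta/w<b$, there is $\eta>0$ with $\hat F+3\eta\le\Pi$ at both endpoints. By continuity, $\hat F+2\eta\le\Pi$ near the endpoints. On the rest of the interval, $P$ is bounded away from zero. So for some $k_1>0$,
$$\hat F-k_1P+2\eta\le\Pi\quad\text{on }[-x_0,x_1]. \tag{24}$$

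Consider independent inputs with $\Pr[g_t=\kappa]=1/\kappa$. Then $h_t$ has mean 0 and variance $\sigma^2$, and $\mathbb EW_t=0$. By the central limit theorem, $\Pr[0\le X_t\le x_1/2]\ge\pi_0$ for a constant $\pi_0>0$ and all large $t$. By (22), $W_t+C\sqrt t$ is nonnegative, and its mean is $C\sqrt t$. So for every large $t_0$ there is a history with
$$0\le X_{t_0}\le x_1/2,\qquad W_{t_0}\le C\sqrt{t_0}/\pi_0 .$$

Choose $k_0>0$, independently of $t_0$, with $\sigma(\hat F+k_0P)\ge C/\pi_0$ on $[0,x_1/2]$. Let $\bar P$ be the maximum of $P$, and set
$$k(t)=k_0-\frac{\eta}{4\bar P}\ln\frac t{t_0},\qquad B(t,D)=\sigma\sqrt t\,\big[\hat F+\eta+k(t)P\big]\Big(\frac D{\sigma\sqrt t}\Big).$$
The chosen history has $W_{t_0}\le B(t_0,D_{t_0})$. Let $t_1$ be the first integer with $k(t_1)\le-k_1$. On $[t_0,t_1]$, the function $k$ is bounded independently of $t_0$.

*Step 4: staying below the barrier.* For $x=D/(\sigma\sqrt t)$ in $[-x_0,x_1]$,
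$$\partial_tB+\frac{\sigma^2}2\partial_D^2B=\frac{\sigma\eta}{2\sqrt t}-\frac{\sigma\eta P(x)}{4\bar P\sqrt t}\ge\frac{\sigma\eta}{4\sqrt t}.$$
Suppose $t_0\le t<t_1$ and $X_t\in[-x_0,x_1]$, and draw the next input from the distribution above. By Taylor's theorem, the expected increment of $B(t,D_t)$ is at least $\sigma\eta/(4\sqrt t)-O(1/t)$, with a constant independent of $t_0$. This is positive for large $t_0$. The expected increment of $W$ is zero. Therefore one of the two possible inputs preserves $W\le B$.

Extend the history in this way until $t=t_1$ or $X_t$ leaves $[-x_0,x_1]$.

- If $X_t$ leaves the interval, it lies within $O(t^{-1/2})$ of an endpoint, where $P$ vanishes. Then $B(t,D_t)\le\sigma\sqrt t\,(\Pi(X_t)-2\eta)+O(1)$.
- Otherwise $t=t_1$, and (24) gives $B(t,D_t)\le\sigma\sqrt t\,(\Pi(X_t)-\eta)$.

In both cases $W_t\le B(t,D_t)$ contradicts (23) once $t_0$ is large. The construction uses only the algorithm's expected decisions, so the input is oblivious. ∎

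## APPENDIX G: PROOF OF LEMMA 5

By (5), $x_0\le\gamma\le x_1$, where $1<\gamma^2<2$. By (6), $\Gamma\le wx_1$. Also
$$J\le2\int_0^{x_1}e^{x_1y/2}dy\le\frac{4e^{x_1^2/2}}{x_1},$$
so $\Gamma=wb\ge wx_1/4$. Using (5) again,
$$\frac w4\sqrt{\max\{1,\,2\ln(u/w)\}}\le\Gamma\le w\sqrt{2+2\ln(u/w)}. \tag{25}$$

Let $\vartheta=\kappa-1$. If $\chi\le2$, then $u=w$ and $x_0=x_1=\gamma$, so $\Gamma^*=w\gamma/2$. If $\chi\ge2$, then $(u/w)^2=\chi^2/(4\chi-4)$ lies in $[\chi/4,\chi]$, and $\sigma/2\le w\le\sigma$. The claims about $\Gamma^*$ follow from (25).

Replacing $\vartheta$ by $\kappa/2$ leaves $u$ unchanged and divides $w$ by a factor between 1 and $\sqrt2$. So (25) also gives the claim about $\Gamma^\circ$. ∎
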